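\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\re{\mathbb{R}}
\def\T{\mathsf{T}}
\def\E{\mathsf{E}}
\def\G{\mathbb{G}}
\def\I{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\bz{\mathbf{z}}
\def\bx{\mathbf{x}}

\begin{document}

\title{CrowdCache Revisited: A Stochastic-Matrix Proof\\ of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DCrowdCache is a decentralized projected gradient method by which mobile edge devices compute the Nash equilibrium of a storage-sharing game with convex quadratic costs, a linear price and capacity constraints. Nguyen, Cheng, Nguyen and Nedi\'c state that it converges linearly over $B$-connected undirected graph sequences when the constant step-size is small, and they write out the proof for $B=1$. We give a short, self-contained proof for every $B$. One coordinate is appended to each device's error vector so that its entries sum to zero. A projected gradient step then multiplies this vector by a column-stochastic matrix, and Doeblin's classical argument gives convergence. The proof covers an explicit range of step-sizes that does not depend on the network. It relies on the structure of this game and does not cover general strongly monotone games.
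\end{abstract}

\section{Introduction}

Caching popular content on mobile edge devices (MEDs) relieves the backhaul network, provided that the owners agree to lend their storage. In the CrowdCache framework of Nguyen, Cheng, Nguyen and Nedi\'c \cite{crowdcache}, a content provider (CP) pays for this storage, and the amounts offered form a Nash equilibrium (NE) of a game among the MEDs. The MEDs compute the NE with an algorithm called DCrowdCache. Each one keeps an estimate of all decisions, averages it with those of its current neighbors, and takes a projected gradient step in its own coordinate. The main result of that paper \cite[Theorem~4]{crowdcache} is linear convergence for all sufficiently small constant step-sizes, as long as the links in each block of $B$ rounds form a connected graph.

The difficulty is that a local gradient step can increase the Euclidean distance from an estimate to the NE. The proof in \cite{crowdcache} and the shorter, earlier proof of Bianchi and Grammatico \cite{bg} respond in the same way. They split the error into an average and a disagreement, control the former by strong monotonicity and the latter by a contraction property of the weights, and bound the cross terms by Lipschitz estimates. The step-size is then reduced until a $2\times2$ comparison matrix has norm below one. Both proofs are written for graphs that are connected in every round.

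We avoid this balancing by using a norm that neither averaging nor a gradient step can increase. Append to the error vector of each MED the negative of the sum of its entries. The gradient step of MED $i$, projection included, only redistributes error between coordinate $i$ and this new coordinate. Every MED sends a share of its own coordinate to the new one, where positive and negative errors meet and cancel.

\textbf{Contributions.} We prove \cite[Theorem~4]{crowdcache} for every $B\ge1$ and every initialization. The proof consists of one identity for the local step (Lemma~\ref{lem:step}), the standard fact that information spreads through a $B$-connected network (Lemma~\ref{lem:mix}), and the subtraction of a constant from one row of a matrix. It needs no average--disagreement splitting, cross-term estimates, eigenvalue bounds or variational inequalities, and all lemmas are proved here. The resulting step-size range is independent of the network and, for two or more MEDs, contains the range derived in \cite{crowdcache}. The argument is specific to the aggregative form of the game, and we do not claim a better rate constant.

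\section{System Model}\label{sec:model}

We use the model of \cite{crowdcache}.

\textbf{Mobile edge devices:} MED $i\in\I=\{1,\ldots,N\}$ offers an amount of storage $x_i\in X_i=[0,C_i]$ and incurs the cost $Q_ix_i^2+h_ix_i$.

\textbf{Content provider:} The CP pays $\bar P-\gamma\sum_{j\in\I}x_j$ per unit of storage.

As in that model, $Q_i\ge0$ and $\gamma\ge0$, and $\min_iQ_i+\gamma>0$. We write
\[
q_i=2Q_i+\gamma,\qquad q=\min_{i\in\I}q_i>0,\qquad L_1=2\Big(\max_{i\in\I}Q_i+\gamma\Big).
\]

\section{Game Theoretic Model and NE Analysis}

In the game $\Gamma=(\I,\{J_i\},\{X_i\})$, MED $i$ minimizes its cost net of payment,
\[
J_i(x)=Q_ix_i^2+h_ix_i-\Big(\bar P-\gamma\sum_{j\in\I}x_j\Big)x_i .
\]
The derivative of $J_i$ with respect to $x_i$ is
\begin{equation}\label{eq:grad}
\nabla_iJ_i(x)=q_ix_i+\gamma\sum_{j\in\I}x_j+h_i-\bar P .
\end{equation}
A point $x^*\in X=X_1\times\cdots\times X_N$ is an NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $X_i$. Let $\Pi_{X_i}$ be the projection onto $X_i$.

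\begin{lemma}\label{lem:ne}
The game $\Gamma$ has an NE, and every NE $x^*$ satisfies
\begin{equation}\label{eq:fix}
x_i^*=\Pi_{X_i}[x_i^*-\alpha\nabla_iJ_i(x^*)]\qquad\text{for all }i\in\I\text{ and }\alpha>0 .
\end{equation}
\end{lemma}

Uniqueness of the NE will be a by-product of convergence.

\section{Decentralized Algorithm}

In round $k\ge0$ the MEDs communicate over an undirected graph $\G_k=(\I,\E_k)$. The set $\cN_{ik}$ consists of $i$ and its neighbors in $\G_k$.

\begin{assumption}[$B$-connectivity]\label{as:B}
For some integer $B\ge1$ and all $r\ge0$, the links in $\E_{rB}\cup\cdots\cup\E_{(r+1)B-1}$ form a connected graph on $\I$.
\end{assumption}

The algorithm uses the Metropolis weights
\begin{equation}\label{eq:W}
[W_k]_{il}=\begin{cases}
1/\big(1+\max\{|\cN_{ik}|,|\cN_{lk}|\}\big), & l\in\cN_{ik}\setminus\{i\},\\
0, & l\notin\cN_{ik},\\
1-\sum_{j\ne i}[W_k]_{ij}, & l=i.
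\end{cases}
\end{equation}
MED $i$ holds an estimate $z_k^i\in\re^N$ whose $i$th entry is its own decision $x_k^i$. Its local step is the map $H_i:\re^N\to\re^N$ that replaces $v_i$ by $\Pi_{X_i}[v_i-\alpha\nabla_iJ_i(v)]$ and leaves the other entries of $v$ unchanged.

\begin{center}
\begin{tabular}{l}
\hline
\multicolumn{1}{c}{\textbf{Algorithm 1: DCrowdCache} \cite{crowdcache}}\\
\hline
Choose a step-size $\alpha>0$ and any $z_0^1,\ldots,z_0^N\in\re^N$.\\
\textbf{for} $k=0,1,\ldots$, each MED $i$ computes\\
\qquad $z_{k+1}^i=H_i\big(\sum_{l\in\I}[W_k]_{il}\,z_k^l\big)$\\
\textbf{end for}\\
\hline
\end{tabular}
\end{center}

The following standard lemma contains all that we need about the network.

\begin{lemma}\label{lem:mix}
Each $W_k$ is row-stochastic. Under Assumption~\ref{as:B}, there are an integer $T\ge1$ and a number $\phi>0$ such that
\begin{equation}\label{eq:mix}
[W_{s+T-1}\cdots W_s]_{il}\ge\phi\qquad\text{for all }i,l\in\I\text{ and }s=0,T,2T,\ldots
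\end{equation}
One may take $T=NB$ and $\phi=(N+1)^{-NB}$.
\end{lemma}

Put $\bz_k=[z_k^1,\ldots,z_k^N]^\T$, $x_k=(x_k^1,\ldots,x_k^N)^\T$ and $\bx^*=\one(x^*)^\T$. The next statement is \cite[Theorem~4]{crowdcache} with an explicit step-size range and rate.

\begin{theorem}\label{thm:main}
Consider the game $\Gamma$ with parameters as in Section~\ref{sec:model}. Let Assumption~\ref{as:B} hold, let $T$ and $\phi>0$ satisfy \eqref{eq:mix}, and let $0<\alpha\le1/L_1$. Then $\Gamma$ has a unique NE $x^*$, and from every initialization Algorithm~1 converges to it linearly:
\begin{equation}\label{eq:rate}
\|x_k-x^*\|\le\|\bz_k-\bx^*\|\le 2N\,(1-N\delta)^{\lfloor k/(2T)\rfloor}\,\|\bz_0-\bx^*\|\qquad\text{for all }k\ge0,
\end{equation}
where $\delta=\alpha q(1-\alpha\gamma)^{2T}\phi^2\in(0,1/N]$.
\end{theorem}

All proofs are in the Appendix.

\begin{remark}
For $B>1$, the error need not decrease strictly in every round, so linear convergence is understood as a geometric bound such as \eqref{eq:rate}. For example, let $N\ge3$, let $\G_0$ have no links, and take $z_0^1=x^*+(0,1,-1,0,\ldots,0)^\T$ and $z_0^i=x^*$ for $i\ne1$. Then $\bz_1=\bz_0\ne\bx^*$.
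\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only row-stochasticity of the weights and \eqref{eq:mix}. For the game $\Gamma$, the theorem therefore also holds over directed graphs whose union in each block of $B$ rounds is strongly connected. Any row-stochastic weights may be used, provided that they are at least some fixed $w>0$ on all links and self-loops. The proof of Lemma~\ref{lem:mix} then gives \eqref{eq:mix} with $T=NB$ and $\phi=w^{NB}$.
\end{remark}

\section{Related Work}

Tatarenko, Shi and Nedi\'c \cite{tsn} prove geometric convergence of distributed gradient play on a fixed graph. Bianchi and Grammatico \cite{bg} analyze the iteration of Algorithm~1 for general strongly monotone Lipschitz games, with doubly stochastic weights and graphs that are connected in every round. Theirs is the shortest earlier proof that we know for $B=1$, and they leave joint connectivity for future work. The case $B>1$ is said in \cite{crowdcache} to follow similarly. An extension of this kind is also indicated, without details and for another algorithm, in \cite[Remark~1]{bbg}. Time-varying directed graphs are treated in \cite{nnn}, under a restriction on the coupling between players that, as \cite{crowdcache} notes, the game $\Gamma$ need not satisfy. In \cite{nbdnn}, a block maximum norm yields network-independent step-sizes for diagonally dominant games. We also take a maximum over the players, but we do not require diagonal dominance, which for $\Gamma$ would read $2Q_i+2\gamma>(N-1)\gamma$.

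The norm that we apply to a single estimate is not new. It is twice the potential
\[
\max\Big\{\sum_{j:\,y_j>0}y_j,\ \sum_{j:\,y_j<0}|y_j|\Big\}
\]
that Ghosh \cite[Section~4]{ghosh} uses for his discounted-sum dynamics, which arise from sequential best responses in contests with full information. The contraction of zero-sum vectors by a column-stochastic matrix with a positive row is the classical argument of Markov and Doeblin; see \cite{seneta}. Lemma~\ref{lem:mix} is standard in the consensus literature (see, e.g., \cite{no}), and Lemma~\ref{lem:ne} uses the Cournot potential of \cite{ms}. What we add is the column-stochastic form of the projected gradient step, which allows these tools to be applied to Algorithm~1.

\section{Conclusion}

With one extra coordinate, the error of DCrowdCache evolves only through averaging and column-stochastic matrices. Linear convergence over $B$-connected graphs, for $0<\alpha\le1/L_1$, then follows from a positive row in their products. The argument uses the facts that decisions are scalar and that the MEDs interact through their sum. For general strongly monotone games, the Euclidean analysis of \cite{bg} remains the appropriate tool.

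\appendix

\subsection{Notations and Terminologies}

We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices), and $\|u\|_1=\sum_j|u_j|$. A nonnegative matrix is row-stochastic if each row sums to $1$, and column-stochastic if each column does. By the triangle inequality,
\begin{equation}\label{eq:l1}
\|Mu\|_1\le m\|u\|_1\quad\text{if $M$ is nonnegative and each of its columns sums to $m$.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ne}}

\begin{proof}
Let $\Psi(x)=\sum_j\big(\tfrac12q_jx_j^2+(h_j-\bar P)x_j\big)+\tfrac{\gamma}{2}\big(\sum_jx_j\big)^2$. By \eqref{eq:grad}, $\Psi-J_i$ does not depend on $x_i$. Hence a minimizer of $\Psi$ over the compact set $X$ is an NE. Equation \eqref{eq:fix} is the first-order condition for $x_i^*$ to minimize $J_i(\cdot,x_{-i}^*)$ over the interval $X_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}

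\begin{proof}
By \eqref{eq:W}, the rows of $W_k$ sum to $1$, and $[W_k]_{il}\ge w:=1/(N+1)$ for every $l\in\cN_{ik}$. For $l=i$, this holds because the other entries of row $i$ sum to at most $(|\cN_{ik}|-1)/(|\cN_{ik}|+1)$.

Fix $l$ and a multiple $s$ of $B$. Let $R_t$ be the support of column $l$ of $W_{s+t-1}\cdots W_s$, with $R_0=\{l\}$. Since the diagonal weights are positive, $R_t\subseteq R_{t+1}$. If this set is not yet $\I$ at the start of a block of $B$ rounds, then by Assumption~\ref{as:B} some link of that block leaves it, so it gains an element during the block. Thus $R_{NB}=\I$. Finally, every positive entry of a product of $NB$ weight matrices is at least $w^{NB}$.
\end{proof}

\subsection{Basic Results}

Fix any NE $x^*$. For $v\in\re^N$, define the \emph{extended error} $e(v)\in\re^{N+1}$, with coordinates numbered $0,1,\ldots,N$, by
\[
e_j(v)=v_j-x_j^*\quad(j\in\I),\qquad e_0(v)=-\sum_{j\in\I}(v_j-x_j^*).
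\]
The map $e$ is affine, and the entries of $e(v)$ sum to zero.

\begin{lemma}\label{lem:step}
Let $0<\alpha\le1/L_1$. For each $i\in\I$ and $v\in\re^N$ there is a column-stochastic matrix $S$ such that $e(H_i(v))=S\,e(v)$ and
\begin{equation}\label{eq:S}
S_{00}\ge1-\alpha\gamma,\qquad S_{0i}\ge\alpha q,\qquad S_{jj}=1\ \text{ for }j\notin\{0,i\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=e(v)$ and $u^+=e(H_i(v))$. By \eqref{eq:grad}, $\nabla_iJ_i(v)-\nabla_iJ_i(x^*)=q_iu_i-\gamma u_0$. Projection onto an interval is nondecreasing and $1$-Lipschitz, so for any $a,b\in\re$ we have $\Pi_{X_i}[a]-\Pi_{X_i}[b]=\theta(a-b)$ with some $\theta\in[0,1]$. Together with \eqref{eq:fix}, this gives
\[
u_i^+=\theta\big((1-\alpha q_i)u_i+\alpha\gamma u_0\big).
\]
The coordinates other than $0$ and $i$ do not change, and both vectors sum to zero, so $u_0^++u_i^+=u_0+u_i$. Therefore
\[
\begin{bmatrix}u_0^+\\ u_i^+\end{bmatrix}
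=\begin{bmatrix}1-\theta\alpha\gamma & 1-\theta(1-\alpha q_i)\\ \theta\alpha\gamma & \theta(1-\alpha q_i)\end{bmatrix}
\begin{bmatrix}u_0\\ u_i\end{bmatrix}.
\]
This matrix is column-stochastic because $\alpha q_i\le1$ and $\alpha\gamma\le1/2$. Extending it by the identity on the other coordinates gives a matrix $S$ that satisfies \eqref{eq:S}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a run of Algorithm~1, and let $u_k^i=e(z_k^i)$ and $V_k=\max_i\|u_k^i\|_1$. Since $e$ is affine and $W_k$ is row-stochastic, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:rec}
u_{k+1}^i=S_k^i\sum_{l\in\I}[W_k]_{il}\,u_k^l ,
\end{equation}
where $S_k^i$ is column-stochastic and satisfies \eqref{eq:S}. These matrices depend on the run, but the bounds \eqref{eq:S} do not. By \eqref{eq:l1}, $V_{k+1}\le V_k$. We show that $V_{s+2T}\le(1-N\delta)V_s$ whenever $s$ is a multiple of $2T$.

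\emph{Unrolling.} For a walk $p=(p_0,\ldots,p_{2T})\in\I^{2T+1}$, define its weight and its matrix by
\[
\omega(p)=\prod_{t=1}^{2T}[W_{s+t-1}]_{p_tp_{t-1}},\qquad S(p)=S_{s+2T-1}^{p_{2T}}\cdots S_{s+1}^{p_2}S_s^{p_1}.
\]
Iterating \eqref{eq:rec} gives
\[
u_{s+2T}^i=\sum_{l\in\I}M^{il}u_s^l,\qquad M^{il}=\sum_{p:\ p_0=l,\ p_{2T}=i}\omega(p)\,S(p).
\]
Each $S(p)$ is column-stochastic. So $M^{il}$ is nonnegative, and each of its columns sums to $m_{il}=[W_{s+2T-1}\cdots W_s]_{il}$. Note that $\sum_lm_{il}=1$.

\emph{A positive row.} Let $\eta=\alpha q(1-\alpha\gamma)^{2T}$, let $j\in\I$, and let $p$ be a walk with $p_T=j$. We bound $[S(p)]_{0j}$ from below by a single term of the matrix product: stay in coordinate $j$ until the first $t\ge1$ with $p_t=j$, move to coordinate $0$ at that step, and stay there. By \eqref{eq:S}, the factors before the move equal $1$, the factor for the move is at least $\alpha q$, and each later factor is at least $1-\alpha\gamma$. Hence $[S(p)]_{0j}\ge\eta$. Staying in coordinate $0$ throughout shows that $[S(p)]_{00}\ge\eta$ as well. By \eqref{eq:mix}, the walks from $l$ to $i$ with $p_T=j$ have total weight
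\[
[W_{s+2T-1}\cdots W_{s+T}]_{ij}\,[W_{s+T-1}\cdots W_s]_{jl}\ge\phi^2 .
\]
Thus every entry in row $0$ of $M^{il}$ is at least $\eta\phi^2=\delta>0$. In particular $m_{il}\ge\delta$, so $N\delta\le1$.

\emph{Cancellation.} Subtract $\delta$ from every entry in row $0$ of $M^{il}$. This does not change $M^{il}u_s^l$, because the entries of $u_s^l$ sum to zero. The new matrix is nonnegative with column sums $m_{il}-\delta$, so \eqref{eq:l1} yields
\[
\|u_{s+2T}^i\|_1\le\sum_{l\in\I}(m_{il}-\delta)\,\|u_s^l\|_1\le(1-N\delta)V_s .
\]

It follows that $V_k\le(1-N\delta)^{\lfloor k/(2T)\rfloor}V_0$. This proves \eqref{eq:rate}, since $x_k-x^*$ is the diagonal of $\bz_k-\bx^*$ and
\[
\|\bz_k-\bx^*\|\le\sqrt N\,V_k,\qquad V_0\le2\max_i\|z_0^i-x^*\|_1\le2\sqrt N\,\|\bz_0-\bx^*\| .
\]
The NE $x^*$ was arbitrary and a run has only one limit, so the NE is unique.
\end{proof}

\subsection{Step-size Selection}

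The following comparisons are not part of the proof.

\begin{remark}
The step-size conditions in the appendix of \cite{crowdcache} include $\alpha<2\mu/(NL^2)$, with constants that satisfy $\mu\le L_1\le L$. For $N\ge2$ this forces $\alpha<1/L_1$, so Theorem~\ref{thm:main} covers all of those step-sizes.
\end{remark}

\begin{remark}
The worst-case constants of Lemma~\ref{lem:mix} make $\delta$ very small, but better information about the network can be inserted directly. Suppose that each $W_k-\frac1N\one\one^\T$ has spectral norm at most $c<1$. The Metropolis matrices are doubly stochastic, so every entry of a product of $T$ of them is within $c^T$ of $1/N$. Then \eqref{eq:mix} holds with $T=\lceil\ln(2N)/(1-c)\rceil$ and $\phi=1/(2N)$. If $\alpha\le1/L_1$ and $4\alpha\gamma T\le1$, Bernoulli's inequality gives $(1-\alpha\gamma)^{2T}\ge1/2$, and hence
\[
1-N\delta\le1-\frac{\alpha q}{8N}.
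\]
This is the contraction factor over $2T$ rounds. For $B=1$ and $\alpha\to0$, the analysis of \cite{bg} gives a decrease of the same order in each round, so in that regime its exponent is better by a factor of order $T$.
\end{remark}

\end{document}
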